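\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\bf The Running Time of the 1-D Parabolic Optimal Transport Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth positive densities, the parabolic optimal transport flow converges exponentially fast. We ask how long the flow must run to reach a given tolerance when the densities are only assumed positive almost everywhere, and we answer this in one dimension. The worst-case running time is comparable, with absolute constants, to a directed last-passage time whose weights are explicit integrals of the two distribution functions. This gives a necessary and sufficient condition for exponential convergence. We also find the optimal decay bound valid for all densities at once. When the densities vanish to orders $\alpha$ and $\beta$ at corresponding points, convergence is exponential, stretched exponential or algebraic according as $\alpha\beta<1$, $\alpha\beta=1$ or $\alpha\beta>1$.
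\end{abstract}

\section{Introduction}

\subsection{The Parabolic Optimal Transport Problem}

Let $f$ and $g$ be probability densities on $[A,B]$ and $[C,D]$. \emph{Our only standing assumption is that they are positive almost everywhere.} Their distribution functions $F$ and $G$ are then homeomorphisms onto $[0,1]$, and the optimal map for the quadratic cost is $T=G^{-1}\circ F$. The parabolic optimal transport problem approximates $T$ by $v_x(t,\cdot)$, where $v$ is convex in $x$ and solves
\begin{equation}\label{POT}\tag{P}
v_t=\log v_{xx}-\log\frac{f(x)}{g(v_x)},\qquad v_x(t,A)=C,\quad v_x(t,B)=D.
\end{equation}
For smooth positive densities, Kitagawa \cite{K} proved convergence of this flow, and Abedin and Kitagawa \cite{AK} proved an exponential rate. Berman \cite{Be} obtained the flow on the torus as a limit of the Sinkhorn algorithm.

Brauer, Krawick and Santana \cite{BKS} turned \eqref{POT} into a numerical method. They stop the computation once the current map $S$ has residual
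\[
E(S):=\operatorname*{ess\,sup}_{x}|F(x)-G(S(x))|
\]
at most $\sigma$ on their grid. They tabulate the elapsed flow time for oscillating, nearly vanishing and discontinuous densities. Their tables suggest the question studied here: \emph{how does the time needed to reach tolerance $\sigma$ depend on $f$ and $g$?}

The results we know of in this direction are upper bounds under sufficient conditions, or concern other dynamics. Deb, Kim, Pal and Schiebinger \cite{DKPS} prove exponential convergence of the flow from a logarithmic Sobolev inequality and Hessian bounds. For the Sinkhorn algorithm, Chizat, Delalande and Va\v{s}kevi\v{c}ius \cite{CDV} obtain exponential rates when one marginal is log-concave or has bounded log-density. L\'eger \cite{Le} gives a general $O(1/k)$ bound in relative entropy after $k$ iterations, and Wang \cite{W} gives a sharp $O(1/k)$ bound on the marginal error for finite supports. Ganedi and Kouhkouh \cite{GK} allow vanishing densities for a different, mollified, ascent flow. For linear diffusions on an interval, Muckenhoupt's criterion \cite{M} determines the relaxation time up to constants for arbitrary coefficients. Our main result is a counterpart of that criterion for \eqref{POT}.

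\subsection{The Running Time}

We first give \eqref{POT} a meaning for rough densities, by writing it in terms of $S=v_x$ and $w=v_t$. Let $\mathcal M\subset L^1(A,B)$ be the compact set of nondecreasing maps into $[C,D]$.

\begin{definition}
A \emph{strong solution} is a curve $S\in W^{1,1}_{\rm loc}([0,\infty);L^1(A,B))$ in $\mathcal M$ such that for almost every $t$ there is $w(t,\cdot)\in W^{1,1}(A,B)$ with
\begin{equation}\label{strong}
S_t=w_x,\qquad G(S(t,x))=\int_A^x e^{w}f,\qquad S(t,B)=D .
\end{equation}
Its \emph{quantile form} is $h(t,s):=G(S(t,F^{-1}(s)))$. A datum $G^{-1}\circ h_0\circ F$ is \emph{regular} if $h_0$ is a smooth increasing diffeomorphism of $[0,1]$ that is affine near both endpoints.
\end{definition}

\begin{prop}\label{wp}
\begin{enumerate}
\item[(i)] For any two strong solutions, $\int_A^B(S-\tilde S)_+\,dx$ is nonincreasing in $t$.
\item[(ii)] Every regular datum has a unique strong solution. Its quantile form is continuous and satisfies $\min h_0'\le h_s\le\max h_0'$. If $h_0$ is concave, then $h$ is concave in $s$ and nonincreasing in $t$.
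\end{enumerate}
\end{prop}

Regular data are dense in $\mathcal M$. The flow therefore extends uniquely to an order-preserving semigroup of $L^1$ contractions on $\mathcal M$. We call its trajectories \emph{solutions}. By (i) they include all strong solutions, and so all classical solutions of \eqref{POT}.

\begin{definition}
The \emph{worst-case residual} and the \emph{running time} are
\[
\cE(t):=\sup\{E(S(t)):S\text{ is a solution}\},\qquad t_*(\sigma):=\inf\{t:\cE(t)\le\sigma\}.
\]
Convergence is \emph{exponential} if $\cE(t)\le Ke^{-ct}$ for some $K,c>0$, that is, if $t_*(\sigma)=O(\log(1/\sigma))$.
\end{definition}

The semigroup property shows that $\cE$ is nonincreasing. Our estimates depend on $f$ and $g$ through the image $m$ of Lebesgue measure on $[A,B]\times[C,D]$ under $(x,y)\mapsto(F(x),G(y))$. Thus
\[
dm=a(s)b(r)\,ds\,dr,\qquad a:=\frac1{f\circ F^{-1}},\qquad b:=\frac1{g\circ G^{-1}},
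\]
and the total mass of $m$ is $\Lambda:=(B-A)(D-C)$.

\subsection{Structure of the Paper}

Section \ref{sec:explicit} proves an explicit upper bound on $t_*$ and the optimal universal estimate $\cE(t)\le\tanh(\Lambda/4t)$. Section \ref{sec:lpp} contains the main result, Theorem \ref{main}, which bounds $t_*$ above and below by a last-passage time. Section \ref{sec:ex} gives examples, including exact asymptotics at a common zero of the densities. Proposition \ref{wp} is proved in the appendix.

\section{An Explicit Bound on the Running Time}\label{sec:explicit}

Let $\ell(s,r):=\log\frac{r(1-s)}{s(1-r)}$.

\begin{theorem}\label{explicit}
For $0<\sigma<1$,
\begin{equation}\label{eq:explicit}
t_*(\sigma)\le\max_{\pm}\int_{\{\pm(r-s)>0\}}\frac{dm}{\max\{|\ell|,\,4\artanh\sigma\}} .
\end{equation}
In particular $\cE(t)\le\tanh(\Lambda/4t)$. For each $t>0$, the number $\tanh(\Lambda/4t)$ is the supremum of $\cE(t)$ over smooth positive densities on the given intervals.
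\end{theorem}

\subsection{Reduction to Concave Solutions}

A \emph{concave solution} is the quantile form $h$ of a solution with regular datum and concave $h_0$. We write $z:=h-s\ge0$, and we let $\cE^+(t)$ be the supremum of $\max_s z(t,s)$ over all concave solutions.

Every datum lies below the constant map $D$, which is an $L^1$ limit of regular data with concave $h_0$. By comparison and contraction, every solution satisfies $G(S(t,x))-F(x)\le\cE^+(t)$ almost everywhere. The reflection $(x,y)\mapsto(-x,-y)$ preserves \eqref{strong} and acts on quantiles by $(s,r)\mapsto(1-s,1-r)$. If $\cE^-$ denotes $\cE^+$ for the reflected densities, it follows that
\begin{equation}\label{reduce}
\cE=\max\{\cE^+,\cE^-\}.
\end{equation}
So it suffices to study concave solutions.

\subsection{The Area Swept by a Solution}

Let $h$ be a concave solution. For almost every $t$, \eqref{strong} shows that $h(t,\cdot)$ is $C^1$, with $\log h_s=w\circ F^{-1}$. For these $t$ define nonnegative atomless measures on $[0,1]$ by
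\[
\nu_t:=-d(h_s),\qquad \kappa_t:=-d(\log h_s)=\nu_t/h_s .
\]
The mass of $\kappa_t$ is $\Omega(t):=\log h_s(t,0+)-\log h_s(t,1-)$. This last expression is defined for every $t$. It is nonincreasing, because $h$ is nonincreasing in $t$ and has fixed endpoints. Also $|\log h_s|\le\Omega(t)$. Concavity gives
\begin{equation}\label{slopes}
h_s(t,1-)\le\frac{1-h}{1-s}\le h_s\le\frac hs\le h_s(t,0+),\qquad\text{so that}\qquad \ell(s,h(t,s))\le\Omega(t).
\end{equation}

The next lemma is a weighted form of the classical fact that curve shortening sweeps area at a rate equal to the total curvature \cite{GH}.

\begin{lemma}\label{sweep}
For $t_1<t_2$ let $Z(t_1,t_2):=\{(s,r):h(t_2,s)<r<h(t_1,s)\}$. For every Borel function $\phi\ge0$,
\[
\int_{Z(t_1,t_2)}\phi\,dm=\int_{t_1}^{t_2}\int_0^1\phi(s,h(t,s))\,d\kappa_t(s)\,dt .
\]
\end{lemma}

\begin{proof}
For almost every $x$, the function $S(\cdot,x)$ is absolutely continuous and nonincreasing, with derivative $w_x$. Hence
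\[
\int_{S(t_2,x)}^{S(t_1,x)}\phi(F(x),G(y))\,dy=\int_{t_1}^{t_2}\phi\big(F(x),h(t,F(x))\big)(-w_x)\,dt .
\]
Integrate in $x$, and note that $F$ pushes $-w_x\,dx$ forward to $\kappa_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
Fix $\lambda>0$ and put $\phi=1/\max\{\ell,\lambda\}$. Suppose $\Omega(t_0)>\lambda$. For $t<t_0$, \eqref{slopes} gives $\phi\ge1/\Omega(t)$ on the graph of $h(t,\cdot)$, so the inner integral in Lemma \ref{sweep} is at least $1$. Therefore $t_0\le\int_{\{r>s\}}\phi\,dm$. At every time larger than this integral we thus have $\ell(s,h)\le\Omega\le\lambda$.

The maximum of $r-s$ subject to $\ell(s,r)\le\lambda$ is $\tanh(\lambda/4)$, attained when $r+s=1$. Taking $\lambda=4\artanh\sigma$ and using \eqref{reduce} proves \eqref{eq:explicit}. Since $\int\phi\,dm\le\Lambda/\lambda$, we also get $\cE(t)\le\tanh(\Lambda/4t)$, and
\begin{equation}\label{omega}
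\Omega(t)\le\Lambda/t\qquad\text{for every concave solution.}
\end{equation}

For optimality, fix $0<\sigma<\sigma'<\tanh(\Lambda/4t)$. Let $U$ be the square of side $\epsilon$ centered at $(\frac{1-\sigma'}2,\frac{1+\sigma'}2)$. For small $\epsilon$ it lies in $\{r-s>\sigma\}$. Choose smooth positive densities with $m(U)\ge(1-\epsilon)\Lambda$, and a concave solution that starts above $U$. At any time, the part of its graph in $U$ is empty or lies over an interval $[s_1,s_2]$. By \eqref{slopes}, the $\kappa$-measure of this interval is at most
\[
\log\frac{h(s_1)}{s_1}-\log\frac{1-h(s_2)}{1-s_2}=4\artanh\sigma'+O(\epsilon).
\]
If $\cE(t)\le\sigma$, then $U\subset Z(0,t)$, and Lemma \ref{sweep} gives $(1-\epsilon)\Lambda\le t(4\artanh\sigma'+O(\epsilon))$. This is false for small $\epsilon$.
\end{proof}

Extend $a$ and $b$ by zero, and let $\rho(\delta):=\int a(s)b(s+\delta)\,ds$ be the density of $r-s$ under $m$. Since $|\ell|\ge4|r-s|$ and $\artanh\sigma\ge\sigma$, Theorem \ref{explicit} implies
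\begin{equation}\label{rho}
t_*(\sigma)\le\frac14\max_\pm\int_0^1\frac{\rho(\pm\delta)}{\max\{\delta,\sigma\}}\,d\delta .
\end{equation}

\begin{corollary}\label{holder}
We have $\cE(t)\le\exp(1-4t/N)$, where $N$ is any of the numbers
\[
\frac{B-A}{\operatorname{ess\,inf}g},\qquad \frac{D-C}{\operatorname{ess\,inf}f},\qquad
\Big(\int f^{-\gamma}\Big)^{\frac1{1+\gamma}}\Big(\int g^{-1/\gamma}\Big)^{\frac\gamma{1+\gamma}}\quad(\gamma>0).
\]
\end{corollary}

\begin{proof}
These numbers are $\|a\|_p\|b\|_{p'}$ for $p=1$, $p=\infty$ and $p=1+\gamma$. By H\"older's inequality $\rho\le N$, so \eqref{rho} gives $t_*(\sigma)\le\frac N4(1+\log\frac1\sigma)$.
\end{proof}

\section{The Running Time as a Last-Passage Time}\label{sec:lpp}

The bound \eqref{eq:explicit} adds up the delays caused by all parts of the square. However, the flow can cross some parts simultaneously. To determine which delays really add, we change coordinates.

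\begin{definition}
For $r\ne s$ put
\[
\xi:=\frac{s}{|r-s|},\qquad \eta:=\frac{1-s}{|r-s|},\qquad \psi:=\frac{s(1-s)}{|r-s|}.
\]
For integers $i,j\ge1$, the \emph{cell} $Q_{ij}$ and its \emph{weight} are
\[
Q_{ij}:=\{(s,r):2^i\le\xi<2^{i+1},\ 2^j\le\eta<2^{j+1}\},\qquad \omega_{ij}:=\int_{Q_{ij}}\psi\,dm .
\]
The \emph{last-passage time} is
\[
L(n):=\max_\pi\sum_{(i,j)\in\pi}\omega_{ij},
\]
where $\pi$ runs over lattice paths from $(1,1)$ to $(n,n)$ with steps $(1,0)$ and $(0,1)$.
\end{definition}

This is the passage time of the corner growth model \cite{R}, with deterministic weights.

\begin{theorem}\label{main}
For all densities $f,g$ that are positive almost everywhere, and all $n\ge3$,
\[
\tfrac18\,L(n-2)\ \le\ t_*(2^{-n})\ \le\ 3\Lambda+2208\,L(n+2).
\]
In particular, convergence is exponential if and only if $L(n)=O(n)$.
\end{theorem}

Let $L^+$ and $L^-$ be defined using only the parts of the cells with $r>s$ and $r<s$, respectively. Then $\max L^\pm\le L\le L^++L^-$. Reflection swaps $\xi$ and $\eta$, so it exchanges $L^+$ and $L^-$. By \eqref{reduce} we may work with concave solutions in the region $r>s$. Until the theorem is proved, cells and weights refer to that region.

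We order pairs coordinatewise and call a totally ordered set of cells a \emph{chain}. Then $L^+(n)$ is the largest weight of a chain with indices at most $(n,n)$. A \emph{column} is a set of cells with $i$ fixed, and a \emph{row} is one with $j$ fixed.

\subsection{Curvature Along a Chain}

Fix a time at which $h$ is $C^1$ and $z\not\equiv0$, and drop $t$ from the notation. Along the graph, $\xi(s)=s/z(s)$ is nondecreasing, $\eta(s)=(1-s)/z(s)$ is nonincreasing, and $\psi=(1-s)\xi=s\eta$. Integration by parts and concavity give
\begin{equation}\label{tails}
\begin{aligned}
\int_{s_1}^1(1-s)\,d\nu&=z(s_1)+(1-s_1)z'(s_1)\le\frac1{\xi(s_1)},\\
\int_0^{s_1}s\,d\nu&=z(s_1)-s_1z'(s_1)\le\frac1{\eta(s_1)} .
\end{aligned}
\end{equation}
Combining the two equalities yields Green's formula
\begin{equation}\label{green}
z(s_1)=\int_0^1\Gamma(s_1,s)\,d\nu(s),\qquad\Gamma(s_1,s):=\min\{s(1-s_1),\,s_1(1-s)\}.
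\end{equation}

\begin{lemma}\label{chain}
The integral of $\psi\,d\kappa$ over the part of the graph lying in any given chain is at most $4$.
\end{lemma}

\begin{proof}
By the monotonicity of $\xi$ and $\eta$, the graph cannot meet cells $(i,j)$ and $(i',j')$ with $i<i'$ and $j<j'$. So the cells of the chain that it meets lie in one column or in one row. On the interval $I=\{s:2^i\le\xi(s)<2^{i+1}\}$, \eqref{tails} gives
\[
\int_I\psi\,d\nu\le2^{i+1}\int_I(1-s)\,d\nu\le2 .
\]
The same bound holds for a row. In any cell we have $h_s\ge1-1/\eta\ge\frac12$ by \eqref{slopes}, so $\kappa\le2\nu$ there.
\end{proof}

\subsection{The Time Needed to Halve the Gap}

For the next two lemmas, fix a concave solution and restart its clock at time $3\Lambda$. By \eqref{omega} we now have $\frac23\le h_s\le\frac32$ at all times. Consequently $\xi,\eta\ge2$ on the graph, and between the graph and the diagonal.

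Identify $P=(\xi_P,\eta_P)\in(0,\infty)^2$ with the point $(s_P,s_P+z_P)$, where
\[
s_P:=\frac{\xi_P}{\xi_P+\eta_P},\qquad z_P:=\frac1{\xi_P+\eta_P}.
\]
Thus $P/2$ has the same abscissa as $P$ and twice the gap to the diagonal. Write $[P]:=(\lfloor\log_2\xi_P\rfloor,\lfloor\log_2\eta_P\rfloor)$, and define
\[
\tau(P):=\min\{t\ge0:z(t,s_P)\le z_P\},\qquad \Delta(P):=\tau(P)-\tau(P/2)\ge0 .
\]
These times are finite by \eqref{omega}. Moreover $\tau(P)=0$ if $\min\{\xi_P,\eta_P\}\le2$.

\begin{lemma}\label{halve}
For every $P$ there are a point $P^*$ and a chain $\pi(P)$ such that
\begin{enumerate}
\item[(i)] $P^*\le4P$ and $\tau(P^*)\ge\tau(P/2)$;
\item[(ii)] every cell of $\pi(P)$ has index between $[P^*]$ and $[4P]$;
\item[(iii)] the weight of $\pi(P)$ is at least $\Delta(P)/48$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Delta(P)=0$, take $P^*=P/2$ and the empty chain. Otherwise consider a time $t\in(\tau(P/2),\tau(P))$ at which $h$ is $C^1$. Then $z_P<z(s_P)\le2z_P$, which means that
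\[
\xi_P/2\le\xi(s_P)<\xi_P,\qquad \eta_P/2\le\eta(s_P)<\eta_P .
\]
Since $\xi(1-)=\eta(0+)=\infty$, there are $s_-<s_P<s_+$ with $\eta(s_-)=4\eta_P$ and $\xi(s_+)=4\xi_P$.

By \eqref{tails}, each of the intervals $[0,s_-]$ and $[s_+,1]$ contributes at most $z_P/4$ to Green's formula for $z(s_P)$. Hence
\[
\int_{s_-}^{s_+}\Gamma(s_P,s)\,d\nu\ge z_P/2 .
\]
For $s\ge s_P$ we have $\Gamma(s_P,s)/z_P=(1-s)\xi_P\le2\psi$. For $s\le s_P$ we have $\Gamma(s_P,s)/z_P=s\eta_P\le2\psi$. Using $\kappa\ge\frac23\nu$, we obtain
\[
\int_{s_-}^{s_+}\psi\,d\kappa\ge\frac16 .
\]
The graph over $[s_-,s_+]$ lies in the union of the two sets
\[
H_1:=\{\xi_P/2\le\xi\le4\xi_P,\ \eta\le\eta_P\},\qquad H_2:=\{\eta_P/2\le\eta\le4\eta_P,\ \xi\le\xi_P\},
\]
which do not depend on $t$. With $Z=Z(\tau(P/2),\tau(P))$, Lemma \ref{sweep} gives
\[
\int_{Z\cap(H_1\cup H_2)}\psi\,dm\ge\Delta(P)/6 .
\]

Split $Z\cap H_1$ among the four columns that cover it, and $Z\cap H_2$ among the four rows that cover it. One of these eight pieces, say $Z'$, has $\int_{Z'}\psi\,dm\ge\Delta(P)/48$. Let $\pi(P)$ consist of the cells meeting $Z'$. This is a finite chain. Choose $P^*\in Z'$ in its smallest cell. All points of $H_1\cup H_2$ are at most $4P$, and $P^*$ lies below the graph at time $\tau(P/2)$. This proves (i)--(iii).
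\end{proof}

\subsection{Assembling a Chain}

Repeatedly halving $P$ accounts for the whole time $\tau(P)$, but the chains $\pi(2^{-k}P)$ need not fit together. Moving from $P$ to $P^*$ places us at the bottom of $\pi(P)$, but may multiply a coordinate by $4$. We choose between the two moves at random, with probabilities that make the coordinates supermartingales.

\begin{lemma}\label{assemble}
For $P_0=(2^n,2^n)$ we have $\tau(P_0)\le2208\,L^+(n+2)$.
\end{lemma}

\begin{proof}
Let $\zeta_0,\zeta_1,\dots$ be independent, equal to $4$ with probability $\frac17$ and to $\frac12$ with probability $\frac67$. Put
\[
P_{k+1}:=\begin{cases}P_k^*&\text{if }\zeta_k=4,\\ P_k/2&\text{if }\zeta_k=\frac12,\end{cases}
\qquad M_k:=\zeta_0\cdots\zeta_{k-1},\quad M_0:=1 .
\]
By Lemma \ref{halve}(i), we have $P_l\le(M_l/M_k)P_k$ for $l\ge k$, and $\tau(P_{k+1})\ge\tau(P_k)-\Delta(P_k)$. Since $\mathbb E\log\zeta_0<0$, almost surely $M_k\to0$, so $\tau(P_k)=0$ for large $k$. Thus
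\begin{equation}\label{telescope}
\tau(P_0)\le\sum_k\Delta(P_k)\qquad\text{almost surely.}
\end{equation}
Also $\mathbb E\zeta_0=1$, so $M_k$ is a nonnegative martingale whose values are powers of $2$. The maximal inequality gives
\begin{equation}\label{doob}
\mathbb P(M_k\le1\text{ for all }k)=1-\mathbb P\big(\sup_k M_k\ge2\big)\ge\tfrac12 .
\end{equation}

Call an index $k$ \emph{good} if $M_k\le1$ and the following event occurs:
\[
\zeta_k=4,\qquad \zeta_{k+1}=\zeta_{k+2}=\zeta_{k+3}=\tfrac12,\qquad M_l\le M_{k+4}\ \text{ for all }l\ge k+4 .
\]
This event is independent of $(M_k,P_k)$. By \eqref{doob}, its probability is at least $\frac17(\frac67)^3\cdot\frac12>\frac1{23}$.

If $k<l$ are both good, then $l\ge k+4$ and $P_l\le P_{k+4}=P_k^*/8$. Hence $[4P_l]\le[P_k^*]-(1,1)$. By Lemma \ref{halve}(ii), every cell of $\pi(P_l)$ is strictly smaller than every cell of $\pi(P_k)$. A good index also has $[4P_k]\le[4P_0]=(n+2,n+2)$. The chains $\pi(P_k)$ with $k$ good are therefore disjoint, and their union is a chain of weight at most $L^+(n+2)$.

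Now use Lemma \ref{halve}(iii), independence, and finally \eqref{telescope} on the event in \eqref{doob}:
\[
48\,L^+(n+2)\ \ge\ \mathbb E\sum_{k\text{ good}}\Delta(P_k)\ \ge\ \frac1{23}\,\mathbb E\sum_k\mathbf 1_{\{M_k\le1\}}\Delta(P_k)\ \ge\ \frac{\tau(P_0)}{46}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
At the restarted time $\tau(P_0)$ we have $z(\frac12)\le2^{-n-1}$, so concavity gives $\max z\le2^{-n}$. The bound of Lemma \ref{assemble} holds for every concave solution. Adding back the time $3\Lambda$ and using \eqref{reduce} proves the upper bound.

For the lower bound, consider the cells with $i,j\le n-2$. On them,
\[
r-s=\frac1{\xi+\eta}>2^{-n},\qquad s\ge2(r-s),\qquad 1-r\ge r-s .
\]
Some concave solution therefore starts above all of these cells. If $\cE(t)\le2^{-n}$, they all lie in $Z(0,t)$. Apply Lemma \ref{sweep} with $\phi$ equal to $\psi$ on a chain of maximal weight and to zero elsewhere. Lemma \ref{chain} gives $L^+(n-2)\le4t$. By reflection $L^-(n-2)\le4t$, and so $L(n-2)\le8t$.
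\end{proof}

\subsection{An Integral Criterion}

A mild condition at the endpoints reduces the criterion to a single integral,
\[
\mathcal I(\sigma):=\iint_{\{|F(x)-G(y)|>\sigma\}}\frac{dx\,dy}{|F(x)-G(y)|}.
\]

\begin{corollary}\label{integral}
Suppose one of the densities is bounded away from zero near both endpoints of its interval. Then convergence is exponential if and only if $\mathcal I(\sigma)=O(\log(1/\sigma))$ as $\sigma\to0$.
\end{corollary}

\begin{proof}
The definitions give $L(n)\le\frac14\mathcal I(2^{-n-2})$, which proves sufficiency.

For necessity, suppose that $a$ is bounded outside $[\epsilon,1-\epsilon]$. If it is $b$ that is bounded, use $r$ in place of $s$ in the next sentence. The region $s\notin[\epsilon,1-\epsilon]$ contributes $O(n)$ to $\mathcal I(2^{-n})$, because the other factor of $m$ is integrable. The region $|r-s|>\epsilon/4$ contributes $O(1)$. In the remaining region,
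\[
2\le\xi,\eta<2^n,\qquad \epsilon/2\le\xi/\eta\le2/\epsilon,\qquad |r-s|^{-1}\le4\psi/\epsilon .
\]
It is covered by a bounded number of diagonals $i-j=\mathrm{const}$, each of which is a chain. Hence $\mathcal I(2^{-n})=O(L(n)+n)$, and Theorem \ref{main} applies.
\end{proof}

\section{Examples and Results}\label{sec:ex}

\subsection{One Density Bounded Below}

\begin{example}
Let both intervals be $[-1,1]$ and let $g=\frac12$. Corollary \ref{holder} applies with $N=4$, so $t_*(\sigma)\le1+\log(1/\sigma)$ for \emph{every} $f$. The large iteration counts reported in \cite{BKS} for this $g$ and nearly vanishing $f$ therefore reflect the restriction on the time step, since the flow time stays bounded. The same corollary gives exponential convergence of the flow for all the oscillating and piecewise densities tested there.
\end{example}

\subsection{Densities With a Common Zero}

Both densities must degenerate for exponential convergence to fail. Let $x_0,y_0$ be interior points, let $\alpha,\beta,c_f,c_g>0$, and suppose that
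\[
f(x)\sim c_f|x-x_0|^\alpha\quad(x\to x_0),\qquad g(y)\sim c_g|y-y_0|^\beta\quad(y\to y_0).
\]
Suppose also that $f$ and $g$ are bounded away from zero outside every neighborhood of $x_0$ and $y_0$, respectively. Put $s_0=F(x_0)$ and
\[
p=\frac1{1+\alpha},\qquad q=\frac1{1+\beta},\qquad\theta=1-p-q=\frac{\alpha\beta-1}{(1+\alpha)(1+\beta)},
\]
\[
c_0=\frac{pq}{(pc_f)^p(qc_g)^q},\qquad K=s_0(1-s_0)\,c_0 .
\]

\begin{theorem}\label{zero}
If $T(x_0)\ne y_0$ or $\alpha\beta<1$, convergence is exponential. If $T(x_0)=y_0$, then as $t\to\infty$,
\begin{align*}
\log\cE(t)&\sim-\sqrt{t/K}&&\text{if }\alpha\beta=1,\\
\cE(t)&\sim\Big(\frac{KJ}{\theta t}\Big)^{1/\theta},\qquad J:=\int_{\mathbb R}|u|^{p-1}|u+1|^{q-1}\,du,&&\text{if }\alpha\beta>1 .
\end{align*}
The residual of every nonstationary concave solution has the same asymptotics.
\end{theorem}

\begin{proof}
If $\alpha\beta<1$, apply Corollary \ref{holder} with $\beta<\gamma<1/\alpha$. If $T(x_0)\ne y_0$, then $a$ and $b$ are integrable and are singular at different points. So $\rho$ is bounded near $0$, and \eqref{rho} gives $t_*(\sigma)=O(\log(1/\sigma))$.

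Now let $T(x_0)=y_0$ and $\theta\ge0$. Near $s_0$,
\[
a(s)\sim p(pc_f)^{-p}|s-s_0|^{p-1},\qquad b(r)\sim q(qc_g)^{-q}|r-s_0|^{q-1}.
\]
For fixed $\epsilon>0$, the part of the integral $\rho(\delta)$ with $|s-s_0|>\epsilon$ stays bounded as $\delta\downarrow0$. In the other part substitute $s=s_0+\delta u$. This gives $\rho(\delta)\sim c_0J\delta^{-\theta}$ if $\theta>0$, and $\rho(\delta)\sim2c_0\log(1/\delta)$ if $\theta=0$. Thus $\Phi(\delta):=m\{0<r-s<\delta\}$ satisfies
\begin{equation}\label{Phi}
\Phi(\delta)\sim\frac{c_0J}{1-\theta}\,\delta^{1-\theta}\quad(\theta>0),\qquad \Phi(\delta)\sim2c_0\,\delta\log\frac1\delta\quad(\theta=0).
\end{equation}

Fix a concave solution with $z(0,\cdot)\not\equiv0$. Put $\delta(t):=z(t,s_0)$ and $Y(t):=\int_t^\infty\delta$. Concavity gives constants $c,c'>0$ with
\begin{equation}\label{flat}
z(t,s)\le c\,\delta(t),\qquad |z(t,s)-\delta(t)|\le c'\delta(t)|s-s_0|\quad\text{for $s$ near $s_0$.}
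\end{equation}
For $s_1\in(0,1)$, apply Lemma \ref{sweep} on $(t,\infty)$ with $\phi=\Gamma(s_1,s)$. By \eqref{green} and $|\log h_s|\le\Omega$,
\begin{equation}\label{ratio}
e^{-\Omega(t)}\int_t^\infty z(t',s_1)\,dt'\le\int_{\{s<r<h(t,s)\}}\Gamma(s_1,s)\,dm\le e^{\Omega(t)}\int_t^\infty z(t',s_1)\,dt'.
\end{equation}
For $s_1=s_0$ the middle term is at least a positive constant times $\delta(t)$. So $-Y'\le\mathrm{const}\cdot Y$, and neither $Y$ nor $\delta$ ever vanishes.

As $t\to\infty$, both $\Omega$ and $\delta$ tend to $0$. The region $|s-s_0|>\epsilon$ contributes $O(\delta)=o(\Phi(\delta))$ to the middle term of \eqref{ratio}. In the region $|s-s_0|\le\epsilon$ we have $z=(1+O(\epsilon))\delta$ by \eqref{flat}. Using \eqref{Phi} and letting $\epsilon\to0$, we find
\begin{equation}\label{asym}
\int_t^\infty z(t',s_1)\,dt'\sim\Gamma(s_1,s_0)\,\Phi(\delta(t)).
\end{equation}

Suppose $\theta=0$. With $s_1=s_0$ this reads $Y\sim2K\delta\log(1/\delta)$. Hence $\log Y\sim\log\delta$, and
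\[
(\log^2Y)'=\frac{2\delta\log(1/Y)}{Y}\longrightarrow\frac1K .
\]
It follows that $\log\delta\sim-\sqrt{t/K}$. By \eqref{flat}, the same holds for $\log\max z$.

Suppose $\theta>0$. Then $Y\sim c_1\delta^{1-\theta}$ with $c_1=KJ/(1-\theta)$, so
\[
\big(Y^{-\theta/(1-\theta)}\big)'\longrightarrow\frac{\theta}{1-\theta}\,c_1^{-1/(1-\theta)} .
\]
Integrating gives $\delta^{-\theta}\sim\theta t/(KJ)$. Both sides of \eqref{asym} are now asymptotic to a power of $t$. Since $z(\cdot,s_1)$ is monotone, we may compare it with its averages over $[t,(1+\epsilon)t]$ and $[(1-\epsilon)t,t]$. This yields
\[
\frac{z(t,s_1)}{\delta(t)}\longrightarrow\frac{\Gamma(s_1,s_0)}{\Gamma(s_0,s_0)} .
\]
By concavity the convergence is uniform in $s_1$, so $\max z\sim\delta$.

It remains to pass to the worst case. By \eqref{omega}, every concave solution $\tilde h$ satisfies
\[
\tilde z(t_0,s)\le(e^{\Lambda/t_0}-1)\min\{s,1-s\}.
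\]
For a fixed large $t_0$ the right side is at most $z(0,s)$. Comparison then gives $\cE^+(t+t_0)\le\max_s z(t,s)\le\cE^+(t)$, so $\cE^+$ has the stated asymptotics. Reflection does not change $K$, $J$ or $\theta$, and \eqref{reduce} finishes the proof.
\end{proof}

\begin{example}
On $[-1,1]$, with $\mathrm B$ the beta function,
\begin{align*}
f(x)=g(x)=|x|:&\qquad \cE(t)=\exp\big(-(1+o(1))\sqrt{8t}\,\big),\\
f(x)=g(x)=\tfrac32x^2:&\qquad \cE(t)\sim\frac{\mathrm B(\frac13,\frac13)^3}{16\,t^3}.
\end{align*}
In the second case $J=3\mathrm B(\frac13,\frac13)$. If either density is replaced by the uniform one, Corollary \ref{holder} gives $\cE(t)\le e^{1-t}$.
\end{example}

\subsection{Obstacles That Are Crossed Simultaneously}

The last example shows that the maximum over paths in Theorem \ref{main} cannot be replaced by the sum over all cells. It also shows that Corollary \ref{integral} needs its endpoint hypothesis.

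\begin{example}
For $d\in\{1,2,4,8,\dots\}$ and $d\le k<2d$, set
\[
s_k=4^{-k},\qquad r_k=s_k+\tfrac23\,2^{-k-3d},\qquad \mu_k=(d\,2^{k-3d})^{1/2}.
\]
Then $\sum\mu_k<\infty$, and $(s_k,r_k)$ is an interior point of $Q_{3d-k,\,3d+k}$. Choose intervals $I_k\ni s_k$ and $J_k\ni r_k$ so short that $I_k\times J_k$ lies in this cell, and that $r/s\notin[\frac12,2]$ on $I_k\times J_l$ whenever $k\ne l$. Define $f$ and $g$ by $F^{-1}(s)=\int_0^sa$ and $G^{-1}(r)=\int_0^rb$, where
\[
a=1+\sum_k\frac{\mu_k}{|I_k|}\mathbf 1_{I_k},\qquad b=1+\sum_k\frac{\mu_k}{|J_k|}\mathbf 1_{J_k}.
\]

Expand the product $a(s)b(r)$. The terms containing a factor $1$ contribute $O(n)$ to the total weight of the cells with $i,j\le n$. The terms on $I_k\times J_l$ with $k\ne l$ have $\xi<2$ and lie in no cell. The term on $I_k\times J_k$ contributes a weight comparable to $\mu_k^2\,2^{3d-k}=d$, on the antidiagonal $i+j=6d$.

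A path to $(n,n)$ meets this antidiagonal at most once, and only if $3d\le n$. Summing over powers of two gives $L(n)=O(n)$, so convergence is exponential. On the other hand, the cells with $i,j\le5d$ have total weight at least a constant times $d^2$. Hence $\mathcal I(\sigma)$ is at least of order $\log^2(1/\sigma)$ along a sequence $\sigma\to0$.
\end{example}

\section*{Conclusion and Outlook}

Theorem \ref{main} determines the running time of the one-dimensional flow for all almost everywhere positive densities, up to absolute factors, a bounded change of tolerance and the additive term $3\Lambda$. Slow convergence requires $f$ and $g$ to be small at nearly the same quantiles. We have not tried to optimize the constants $\frac18$ and $2208$.

Our results concern the continuous flow and do not count the iterations of the scheme in \cite{BKS}. It would be useful to know which discretizations have the same running time uniformly in the mesh. The reduction to concave graphs is special to one dimension, and we do not know what replaces $L(n)$ in higher dimensions.

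\appendix
\section{Construction of the Flow}

We prove Proposition \ref{wp} by $L^1$ contraction and compactness, a standard approach to doubly nonlinear equations (compare \cite{AL}).

\subsection{Contraction}

For two strong solutions and almost every $t$,
\[
\frac d{dt}\int_A^B(S-\tilde S)_+\,dx=\int_{\{S>\tilde S\}}(w-\tilde w)_x\,dx .
\]
The two maps are continuous and agree at $A$ and $B$. So $\{S>\tilde S\}$ is a disjoint union of intervals $(x_1,x_2)$, at whose endpoints they agree. The $C^1$ function $h-\tilde h$ is positive on $(F(x_1),F(x_2))$ and vanishes at both ends. Since $h_s=e^{w\circ F^{-1}}$, we get $w\ge\tilde w$ at $x_1$ and $w\le\tilde w$ at $x_2$. Every interval thus contributes a nonpositive amount. This proves (i) and uniqueness.

\subsection{Smooth Positive Densities}

If $f$ and $g$ are smooth and positive on the closed intervals, \eqref{strong} becomes
\[
h_t=\frac{h_{ss}}{a(s)\,b(h)\,h_s},\qquad h(t,0)=0,\quad h(t,1)=1,\quad h(0,\cdot)=h_0 .
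\]
Extend $b$ to a smooth positive function that is constant near $\pm\infty$. Replace $1/h_s$ by $\chi(h_s)$, where $\chi$ is also smooth, positive and constant near $\pm\infty$, and $\chi(u)=1/u$ on the range of $h_0'$. The modified equation is uniformly parabolic in one space variable, with smooth coefficients having bounded derivatives. All compatibility conditions hold because $h_0$ is affine near the endpoints. Such a problem has a global smooth solution \cite[Ch.~VI]{LSU}.

The derivative $h_s$ solves a linear parabolic equation with no zeroth-order term, and $h_{ss}=0$ at the endpoints. By the maximum principle, $h_s$ stays in the range of $h_0'$. So $h$ solves the unmodified equation. Similarly, $h_t$ solves a linear parabolic equation with zero boundary values. If $h_0$ is concave, it follows that $h_t\le0$, and hence $h_{ss}\le0$.

There is a constant $M$, depending only on $h_0$, such that
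\begin{equation}\label{apriori}
|w|\le M,\qquad \int_A^B|S_t|\,dx=\int_A^B|w_x|\,dx\le M,\qquad \int_0^\infty\!\!\int_A^B g(S)S_t^2\,dx\,dt\le M .
\end{equation}
The first bound was just proved. The second follows by applying (i) to time translates of $S$, since at $t=0$ the integral equals the total variation of $\log h_0'$. The third follows from
\[
\frac d{dt}\int_0^1h_s\log h_s\,ds=-\int_A^Bg(S)S_t^2\,dx
\]
and the inequality $\int_0^1h_s\log h_s\,ds\ge0$.

\subsection{General Densities}

Choose smooth positive probability densities $f_k\to f$ and $g_k\to g$ in $L^1$. Let $(S_k,w_k)$ be the corresponding solutions, all with the same $h_0$. The curves $S_k$ are uniformly Lipschitz in the compact set $\mathcal M$. A subsequence therefore converges, locally uniformly in $t$, to a curve $S$ in $\mathcal M$.

Fix $t$. By \eqref{apriori} and Helly's theorem, every subsequence of $w_k(t,\cdot)$ has a further subsequence that converges pointwise to a bounded function $w$. Along it, $G_k(S_k(t,x))\to\int_A^xe^wf$ uniformly. Since $G_k\to G$ uniformly and $G^{-1}$ is continuous, $S_k(t,\cdot)\to S(t,\cdot)$ uniformly, and the last two identities in \eqref{strong} hold. As $f>0$ almost everywhere, they determine $w(t,\cdot)$ almost everywhere. So no further subsequence was needed. Thus $S_k\to S$ pointwise, $w_k\to w$ in $L^1_{\rm loc}$, and $S_t=w_x$ in distributions.

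The initial condition, the bounds on $h_s$, concavity and monotonicity all pass to the limit. The function $h$ is jointly continuous, since it is uniformly Lipschitz in $s$ and $S$ is continuous in $t$ with values in $L^1$.

It remains to show that $S_t$ is an integrable function. Put $\Psi(y)=\int_C^y\sqrt g$, which is the uniform limit of $\int_C^y\sqrt{g_k}$. Apply Fatou's lemma and lower semicontinuity to the last two bounds in \eqref{apriori}. For almost every $x$, they show that $\Psi(S(\cdot,x))\in H^1_{\rm loc}[0,\infty)$ and that $S(\cdot,x)$ has locally bounded variation. They also give
\[
\int_A^B\operatorname{Var}_{[0,t_1]}S(\cdot,x)\,dx\le Mt_1 .
\]
Because $g>0$ almost everywhere, the continuous map $\Psi^{-1}$ takes null sets to null sets. Hence $S(\cdot,x)$ is continuous, has locally bounded variation, and takes null sets to null sets. By the Banach--Zarecki theorem it is locally absolutely continuous. Therefore $S_t\in L^1((0,t_1)\times(A,B))$ for every $t_1$, and $w(t,\cdot)\in W^{1,1}(A,B)$ for almost every $t$. This proves (ii). \qed

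\end{document}
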